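# A Sharp Batch-Size Threshold for Nuclear Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuclear norm regularization of learned features was introduced for domain generalization as a convex substitute for a rank penalty. In practice it is computed on mini-batches far smaller than the feature dimension. We determine when this mini-batch penalty lowers the rank. With unconstrained features, weight decay on the head, and $K\to\infty$ classes, there is a sharp threshold at batch size $\beta_c\ln K$, where $\beta_c\approx3.42$ is an explicit constant. Below the threshold, every global minimizer gives a batch feature matrix whose singular values are almost all equal, so its rank is asymptotically full. Above it, the spectrum jumps to a Marchenko–Pastur law with an atom at zero, and the features concentrate near a subspace of dimension $\Theta(\ln K)$, which we compute to first order. Environmental features are removed on both sides of the threshold.

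## 1 Introduction

A classifier that relies on backgrounds or styles can fail when they change. To discourage this, Shi, Ming, Fan, Sala and Liang [1] proposed ERM-NU, which adds the nuclear norm of the batch feature matrix to the cross-entropy loss. They attribute its success to rank: a low-rank representation has little room for environmental features.

Their analysis treats a hard rank constraint and assumes that the batch is larger than the feature dimension. Their experiments use a default batch size of 32 for 2048-dimensional features, with up to 345 classes. A batch then misses most classes, and the expected batch nuclear norm differs from the nuclear norm of the whole dataset. For a batch of one example it is simply the average feature length. This raises a question:

> *How large must the batch be for the nuclear norm penalty to lower the rank of the features?*

One might expect the answer to be the feature dimension or the number of classes. We show that it is logarithmic in the number of classes, and we find the constant.

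- **There is a sharp threshold.** Rank reduction begins at batch size $\beta_c\ln K$. The constant does not depend on the regularization weights over a wide range.
- **The spectrum is determined on both sides.** For every global minimizer, the limiting batch spectrum is flat below the threshold and is a rank-deficient Marchenko–Pastur law above it. The transition is discontinuous.
- **Invariance does not need rank reduction in this model.** At every batch size, optimal features depend only on the label.

## 2 Problem Setup

### 2.1 Preliminaries

The nuclear norm $\|V\|_*$ is the sum of the singular values of $V$. We write $|\cdot|$ for the Euclidean norm and $x_+=\max(x,0)$.

Let $G$ be an $n\times r$ standard Gaussian matrix, with $n\to\infty$ and $r/n\to\alpha\in(0,\infty]$. The expected eigenvalue distribution of $GG^\top/r$ converges weakly to the Marchenko–Pastur law $\mathrm{MP}_\alpha$ [2], where $\mathrm{MP}_\infty=\delta_1$. These distributions have mean one, so integrals of continuous functions of sublinear growth also converge. For $\alpha<1$, the law $\mathrm{MP}_\alpha$ has mass $1-\alpha$ at zero, and its remaining support is bounded away from zero. Define

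$$q(\alpha)=\int\sqrt x\,d\mathrm{MP}_\alpha(x),\qquad g(t)=\min_{0\le\rho<1}\Big\{t(1-\rho)-\tfrac12\ln(1-\rho^2)\Big\}.$$

### 2.2 Model description

**Data distributions.** The label $y$ is uniform on $[K]$ and is determined by the input $x$. The input may also contain environmental features with arbitrary correlation to $y$. The feature extractor $\Phi$ ranges over all measurable maps into $\mathbb R^d$, where $d\ge K$.

**Objectives.** Let $X$ be a batch of $B$ independent inputs, let $W\in\mathbb R^{K\times d}$ be the head, and let $\ell$ be the cross-entropy. The expected ERM-NU training loss with weight decay on the head is

$$J(W,\Phi)=\mathbb E\,\ell(W\Phi(x),y)+\lambda\,\mathbb E\|\Phi(X)\|_*+\frac\mu2\|W\|_F^2,\qquad \lambda,\mu>0.\tag{1}$$

Some control of the head is necessary. If $\mu=0$, shrinking $\Phi$ and enlarging $W$ sends the penalty to zero without changing the logits. The weights enter only through

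$$\tau=(\lambda^2\mu BK)^{1/3}.$$

## 3 Theoretical Analysis

**Intuition.** Place the classes at random on a sphere in $r=\alpha B$ dimensions, with correct logit $rt$. The loss becomes small once $rg(t)$ exceeds $\ln K$. Compared with orthogonal class features, this requires logits larger by a factor $t/g(t)$. In exchange, the batch nuclear norm is smaller by a factor $q(\alpha)$. For $B=\beta\ln K$, the product of these factors is

$$\Lambda_\beta(t)=\frac t{g(t)}\;q\Big(\frac1{\beta g(t)}\Big),\qquad \Lambda_\beta(0)=1.$$

The value $t=0$ represents orthogonal features. This suggests the threshold

$$\beta_c=\sup\{\beta>0:\ \Lambda_\beta(t)\ge1\text{ for all }t\ge0\}.\tag{2}$$

The main difficulty is to show that no other arrangement does better. Clustered features, for example, can have a smaller batch nuclear norm than Gaussian features with the same second moments.

**Theoretical results.** We begin with a property that holds for every batch size.

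**Lemma 1.** *The objective (1) has a global minimizer. At every global minimizer, $\Phi(x)$ is almost surely a function of $y$. The classification error is at most $6\tau$ on every test distribution that has uniform labels and is absolutely continuous with respect to the training distribution of $(x,y)$.*

Next we solve the scalar problem.

**Lemma 2.** *We have $1\le\beta_c\le4$. For $\beta\ne\beta_c$, the function $\Lambda_\beta$ has a unique minimizer $t_\beta$. Put $\alpha_\beta=1/(\beta g(t_\beta))$. Then $\alpha_\beta=\infty$ for $\beta<\beta_c$, while $\sup_{\beta>\beta_c}\alpha_\beta<1$.*

Set $c_\beta=(\Lambda_\beta(t_\beta)/\beta)^{1/3}$ and $a_\beta=c_\beta^2/q(\alpha_\beta)$. The scalar problem governs all global minimizers of (1).

**Theorem 3.** *Let $K\to\infty$ with $B/\ln K\to\beta\in(0,\infty)\setminus\{\beta_c\}$ and $K^{-o(1)}\le\tau\le2/5$. Take any global minimizer of (1), and put $v=(\lambda/\tau)\Phi(x)$ and $V=(\lambda/\tau)\Phi(X)$. Then*

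$$\min J=\big(\tfrac32c_\beta^2+o(1)\big)\tau B,$$

*and the eigenvalue distribution of $VV^\top$ converges weakly in probability to the law of $a_\beta^2Z$, where $Z\sim\mathrm{MP}_{\alpha_\beta}$. Moreover:*

1. *If $\beta<\beta_c$, then with probability tending to one, all but $o(B)$ of the $B$ singular values of $V$ equal $\beta^{-2/3}+o(1)$. The dimension of the span of the features, divided by $\ln K$, tends to infinity.*
2. *If $\beta>\beta_c$, then with probability tending to one, a fraction $1-\alpha_\beta+o(1)$ of the singular values are $o(1)$. There is a subspace of dimension $(\alpha_\beta+o(1))B$ whose distance to $v$ tends to zero in probability.*

**Discussions.** Numerical evaluation of (2) gives $\beta_c\approx3.42$. Just above the threshold, $\alpha_\beta\approx0.66$, so about a third of the singular values disappear at once. The dimension $\alpha_\beta B$ is about $2.27\ln K$ there, and its coefficient tends to about $1.89$ as $\beta\to\infty$. The proofs do not use these decimals.

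For $K=345$, the value $\beta_c\ln K$ is about 20. The theorem is asymptotic, but it suggests how a batch of 32 can lower the rank while missing most classes. Lemma 1 adds that, in this model, invariance comes from convexity of the penalty and holds even for $B=1$.

The proof splits the classes into $K^{o(1)}$ groups on which the relevant quadratic forms are nearly constant. So few groups have a negligible effect on the cross-entropy bound. A concavity property of Poisson batches then replaces each group by Gaussian features. The same property, applied to columns, makes these features isotropic. Full proofs are in Appendix B.

## 4 Related Works

**Nuclear norm regularization of features.** The penalty of [1] has been applied to learning shared features [3]. It has also been combined with a Frobenius penalty, with an in-distribution risk bound [4]. SVMax [5] maximizes the batch nuclear norm and examines small batches empirically. Galanti et al. [6] show that small batches lower the rank of weight matrices through the dynamics of SGD. The effect here has the opposite direction and belongs to the objective itself. We know of no earlier batch-size threshold for this penalty.

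**Unconstrained features and low rank.** With Frobenius penalties, optimal unconstrained features collapse to a simplex [7, 8]. The first part of Lemma 1 uses the averaging argument familiar from that literature. The full-batch version of (1) is equivalent to a deep linear model with three factors. For that model, Garrod and Keating [9] show that the simplex is suboptimal when $K\ge6$. They also prove approximate low rank at large depth, and [10] identifies large-depth optima within a symmetric class of solutions. Theorem 3 gives the asymptotic optimal value and batch spectrum for the mini-batch objective, with no symmetry assumption on the solution.

**Proof techniques.** Lemma 5 is a softmax form of the Gaussian extremal inequality of Zou, Chen, Özgür and Wang [11]; we include a short direct proof. Lemma 6 follows the idea behind concave graph parameters in the interpolation method [12]. Lemma 7 is a matrix-entropy variant of pinning lemmas [13, 14]. The upper bound uses Shannon's random spherical codes [15].

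## 5 Conclusions

With unconstrained features and batch size proportional to $\ln K$, the mini-batch nuclear norm lowers the batch rank above $\beta_c\ln K$ and produces a flat spectrum below it. Batch size therefore changes which representation the objective prefers.

## References

[1] Z. Shi, Y. Ming, Y. Fan, F. Sala, Y. Liang. Domain generalization via nuclear norm regularization. CPAL 2024; arXiv:2303.07527.

[2] Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.

[3] Z. S. Zhong, X. Pan, Q. Lei. Bridging domains with approximately shared features. arXiv:2403.06424.

[4] T. Wen, Z. Wang, Q. Zhang, Q. Lei. Elastic representation: mitigating spurious correlations for group robustness. arXiv:2502.09850.

[5] A. Taha et al. SVMax: a feature embedding regularizer. arXiv:2103.02770.

[6] T. Galanti, Z. Siegel, A. Gupte, T. Poggio. SGD and weight decay secretly minimize the rank of your neural network. arXiv:2206.05794.

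[7] D. Mixon, H. Parshall, J. Pi. Neural collapse with unconstrained features. arXiv:2011.11619.

[8] Z. Zhu et al. A geometric analysis of neural collapse with unconstrained features. NeurIPS 2021.

[9] C. Garrod, J. Keating. The persistence of neural collapse despite low-rank bias. arXiv:2410.23169.

[10] C. Garrod, J. Keating, C. Thrampoulidis. The implicit bias of depth: from neural collapse to softmax codes. arXiv:2605.23087.

[11] J. Zou, J. Chen, A. Özgür, J. Wang. A self-coupling Gaussian extremal inequality for information-constrained optimal transport with applications to rate-distortion-perception. arXiv:2610.25041.

[12] J. Salez. The interpolation method for random graphs with prescribed degrees. *Combin. Probab. Comput.*, 2016.

[13] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.

[14] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. arXiv:1811.11530.

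[15] C. Shannon. Probability of error for optimal codes in a Gaussian channel. *Bell Syst. Tech. J.*, 1959.

[16] I. Gradshteyn, I. Ryzhik. *Table of Integrals, Series, and Products*, formula 3.665(2).

[17] F. Hiai, M. Ohya, M. Tsukada. Sufficiency, KMS condition and relative entropy in von Neumann algebras. *Pacific J. Math.*, 1981.

# Appendix

## A Limitation

The results concern global minimizers with unconstrained features and balanced, noiseless labels. They do not describe training dynamics or test inputs outside the training support. Theorem 3 excludes $\beta=\beta_c$. Its second part gives an approximate dimension and allows a vanishing fraction of exceptional classes.

## B Proof of Theoretical Analysis

Write $\kappa=\ln K$. For features that depend only on the label, put $v_y=(\lambda/\tau)\Phi(x)$ and $w_j=\tau W_j/(\lambda B)$. The logits are then $B\langle v_y,w_j\rangle$. Let $P_{yj}$ be the softmax probabilities, $\ell_y=-\ln P_{yy}$ and $L=\mathbb E\ell_y$. We have

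$$\frac J{\tau B}=\frac L{\tau B}+\frac{\mathbb E\|V\|_*}B+\frac12\mathbb E|w_y|^2.\tag{3}$$

We write $\mathbb E_C$ for the average over a set $C$ of classes. The matrix $V_n$ consists of the first $n$ rows of $V$, and $\Delta_n$ is the distance from row $n$ to the span of the earlier rows.

### B.1 Auxiliary lemmas

For $s>0$, define $f_s(V)=\ln\det(I+V^\top V/s^2)$.

**Lemma 4.**

1. *The minimizer defining $g(t)$ satisfies $t=\rho/(1-\rho^2)$. Thus $g(t)=\frac\rho{1+\rho}-\frac12\ln(1-\rho^2)$ and $g'(t)=1-\rho$. In particular, $g$ is strictly increasing, $g(t)\le t$, $g'(0)=1$, and $g(t)\sim\frac12\ln t$ as $t\to\infty$.*
2. *Let $m(z)={}_2F_1(-\frac12,\frac12;2;z)=1-z/8-z^2/64-\cdots$. Then $q(\alpha)=m(1/\alpha)$ for $\alpha\ge1$, and $q(\alpha)=\sqrt\alpha\,m(\alpha)$ for $\alpha\le1$. All nonconstant coefficients of $m$ are negative, $m(1)=8/(3\pi)$, and $m'(1)=-m(1)/4$.*
3. *We have $\|V\|_*=\frac1\pi\int_0^\infty f_s(V)\,ds$. The function $f_s$ is invariant under transposition. It does not increase when rows are set to zero or all rows are projected onto a subspace. Appending a row $v$ increases it by $\ln(1+v^\top Rv)$, where $R=(s^2I+V^\top V)^{-1}$.*
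4. *We have $\sum_n\Delta_n\le\|V\|_*$ and $f_s(V_n)-f_s(V_{n-1})\ge\ln(1+\Delta_n^2/s^2)$.*

*Proof.* Part 1 follows by differentiation. For part 2, the Marchenko–Pastur density and [16] give, for $z\le1$,

$$q(1/z)=\frac2\pi\int_0^\pi\frac{\sin^2\theta\,d\theta}{\sqrt{1+2\sqrt z\cos\theta+z}}=m(z).$$

Transposition gives the case $\alpha\le1$, and Gauss's summation formula gives the values at 1.

Part 3 follows from $\int_0^\infty\ln(1+x/s^2)\,ds=\pi\sqrt x$, monotonicity of the determinant, and the matrix determinant lemma. For part 4, pair $V$ with its matrix of Gram–Schmidt vectors, whose operator norm is at most one. For the second inequality, note that $s^2R$ dominates the projection onto the orthogonal complement of the existing rows. ∎

**Lemma 5.** *Fix an orthonormal basis and a nonempty set $C$ of classes. Let $\sigma_k^2=\mathbb E_Cv_{y,k}^2$ and $\omega_k^2=\mathbb E_Cw_{y,k}^2$. Then*

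$$\mathbb E_C\ell_y\ge\ln|C|-\sum_kg(B\sigma_k\omega_k).$$

*Proof.* Put $t_k=B\sigma_k\omega_k$. Coordinates with $t_k=0$ do not affect the logits within $C$, so we discard them. Rescale the others so that these logits are $\langle\tilde v_i,\tilde w_j\rangle$, with $\mathbb E_C\tilde v_{y,k}^2=\mathbb E_C\tilde w_{y,k}^2=t_k$. Set $z_i=(\tilde v_i+\tilde w_i)/2$. Then $\mathbb E_Cz_{y,k}^2\le t_k$, and

$$P_{ij}P_{ji}=e^{-\ell_i-\ell_j-\langle\tilde v_i-\tilde v_j,\tilde w_i-\tilde w_j\rangle}\ge e^{-\ell_i-\ell_j-|z_i-z_j|^2}.$$

Also $\sum_{i,j\in C}\sqrt{P_{ij}P_{ji}}\le\sum_{i,j\in C}P_{ij}\le|C|$. Define $\chi(\xi)=\mathbb E_Ce^{-\ell_y/2+\mathrm i\langle\xi,z_y\rangle}$. These inequalities give $\mathbb E|\chi(\xi)|^2\le1/|C|$ for $\xi\sim N(0,I)$.

Let $\zeta\sim N(0,\operatorname{diag}(1-\rho_k))$, where $0\le\rho_k<1$. Its density relative to $N(0,I)$ has second moment $\prod_k(1-\rho_k^2)^{-1/2}$. By Cauchy–Schwarz and then Jensen's inequality,

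$$\frac1{|C|}\prod_k(1-\rho_k^2)^{-1/2}\ge|\mathbb E\chi(\zeta)|^2=\Big(\mathbb E_Ce^{-\frac12\ell_y-\frac12\sum_k(1-\rho_k)z_{y,k}^2}\Big)^2\ge e^{-\mathbb E_C\ell_y-\sum_k(1-\rho_k)t_k}.$$

Take logarithms and optimize each $\rho_k$. ∎

For a finite measure $\nu$ with finite second moment, let $F_s(\nu)$ be the expectation of $f_s$ when the rows form a Poisson process of intensity $\nu$.

**Lemma 6.** *The functional $F_s$ is concave, and*

$$F_s(\nu')\le F_s(\nu)+\int\mathbb E\ln(1+v^\top Rv)\,(\nu'-\nu)(dv),\tag{4}$$

*where $R$ is formed from the process of intensity $\nu$. If exactly $n_k$ independent rows are drawn from each of finitely many probability measures $\nu_k$, then $\mathbb Ef_s\ge F_s(\sum_kn_k\nu_k)$.*

*Proof.* Write $F_s(\nu)=e^{-|\nu|}\sum_n\frac1{n!}\int f_s\,d\nu^{\otimes n}$, where $|\nu|$ is the total mass. Since $0\le f_s(V)\le\|V\|_F^2/s^2$, we may differentiate termwise along the segment from $\nu$ to $\nu'$. The first derivative integrates the expected increment from one new row against $\nu'-\nu$. The second integrates the expected mixed increment from two new rows against $(\nu'-\nu)^{\otimes2}$.

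By the determinant lemma, the mixed increment is

$$\ln\big(1-\langle\phi(v),\phi(v')\rangle^2\big)=-\sum_{j\ge1}\frac{\langle\phi(v),\phi(v')\rangle^{2j}}j,\qquad\phi(v)=\frac{R^{1/2}v}{\sqrt{1+v^\top Rv}}.$$

Its absolute value is at most $|v|^2/s^2$, and each power is a positive semidefinite kernel. The second derivative is therefore nonpositive. This proves concavity and (4).

The mixed increment is also pointwise nonpositive. Hence $\mathbb Ef_s$ is concave in each count $n_k$ separately. Replace the counts by Poisson variables one at a time and apply Jensen's inequality. ∎

**Lemma 7.** *Let $\hat u_1,\dots,\hat u_K$ be unit vectors in $\mathbb R^p$, and let $\epsilon>0$. Any partition of $[K]$ has a refinement, with at most $\exp(2\epsilon^{-2}\ln p)$ times as many cells, such that*

$$\sum_C\frac{|C|}K\delta_C\le\epsilon,\qquad\delta_C=\max_{T=T^\top,\ \|T\|_{\rm op}\le1}\mathbb E_C\big|\hat u_y^\top T\hat u_y-\mathbb E_C\hat u_y^\top T\hat u_y\big|.$$

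*Proof.* Put $S_C=\mathbb E_C\hat u_y\hat u_y^\top$. Its entropy $-\operatorname{tr}S_C\ln S_C$ lies in $[0,\ln p]$. We use the quantum Pinsker inequality [17]: for positive semidefinite matrices of trace one, $\operatorname{tr}S(\ln S-\ln S')\ge\frac12\|S-S'\|_*^2$.

If $\delta_C>0$, split $C$ into $C_+$ and $C_-$ according to the sign of the deviation for a maximizing $T$. Let $\pi_\pm=|C_\pm|/|C|$. Then

$$\delta_C=\sum_\pm\pi_\pm|\operatorname{tr}T(S_{C_\pm}-S_C)|\le\sum_\pm\pi_\pm\|S_{C_\pm}-S_C\|_*.$$

The split lowers the average entropy within $C$ by $\sum_\pm\pi_\pm\operatorname{tr}S_{C_\pm}(\ln S_{C_\pm}-\ln S_C)\ge\delta_C^2/2$. Whenever the conclusion fails, splitting all such cells therefore lowers the overall average entropy by more than $\epsilon^2/2$. There are at most $2\epsilon^{-2}\ln p$ rounds, and each at most doubles the number of cells. ∎

### B.2 Invariance at every batch size

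*Proof of Lemma 1.* Replacing $\Phi$ by its class means $\bar\Phi_y$ increases neither the loss nor the nuclear norm term, by Jensen's inequality conditional on the labels. The resulting finite-dimensional objective is continuous and coercive, so a minimizer exists.

Take any minimizer. The rows of $W$ sum to zero, since otherwise subtracting their mean preserves the loss and lowers the weight decay. Projecting the features onto the row span of $W$ preserves the logits, and it strictly lowers the nuclear norm of any batch that it changes. So the features lie in that span almost surely.

Equality must hold in Jensen's inequality for the loss. Cross-entropy is strictly convex modulo constant vectors, and $W\Phi(x)$ has zero sum. Hence $W(\Phi(x)-\bar\Phi_y)=0$, which gives $\Phi(x)=\bar\Phi_y$ almost surely.

The row span has dimension less than $d$, so choose a unit vector $e$ orthogonal to it. With independent random signs $\xi_y$, add $2^{-2/3}B^{-1/2}\xi_ye$ to $v_y$ and $2^{-1/3}B^{-1/2}\xi_ye$ to $w_y$. The penalties in $J$ increase by at most $\frac322^{-2/3}\tau$. The loss of class $y$ changes by

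$$\ln\Big(P_{yy}+\sum_{j\ne y}P_{yj}e^{(\xi_y\xi_j-1)/2}\Big),$$

whose expectation is at most $-\frac12(1-e^{-1})(1-P_{yy})$. Optimality gives

$$\mathbb E(1-P_{yy})\le\frac{3\cdot2^{-2/3}}{1-e^{-1}}\tau\le3\tau.$$

A misclassified class has $P_{yy}\le1/2$, so the error is at most $6\tau$. Absolute continuity preserves the identity $\Phi(x)=\bar\Phi_y$ on the test distribution. ∎

### B.3 Optimal solution of the scalar problem

*Proof of Lemma 2.* Put $u=g(t)$ and $D(z)=-zm'(z)/m(z)$. Lemma 4 gives

$$u\frac d{du}\ln\Lambda_\beta=\begin{cases}A(u)-D(\beta u),&\beta u\le1,\\ A(u)+D(1/(\beta u))-\frac12,&\beta u\ge1,\end{cases}\tag{5}$$

where

$$A=\frac g{tg'}-1=-\frac{(1+\rho)\ln(1-\rho^2)}{2\rho}>\frac{\rho(1+\rho)}2.$$

*Properties of $A$.* Expanding in $\rho$ gives

$$A'(u)=\frac{(1+\rho)^2}{1+\rho^2}\Big[1-(1-\rho)\sum_{k\ge0}\frac{\rho^{2k}}{2k+2}\Big].$$

The first factor increases with $\rho$. The bracket starts at $\frac12$ and has derivative at least $\frac12-\frac\rho{1+\rho}>0$. So $A$ is strictly convex in $u$, with $A(0)=0$ and $A'(0)=\frac12$.

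The series equals $A/(\rho(1+\rho))$, and $u=(1+A)\rho/(1+\rho)$. Therefore, for $u>0$,

$$uA'=(1+A)\frac{\rho(1+\rho)-(1-\rho)A}{1+\rho^2}<A(1+A)\frac{1+\rho}{1+\rho^2}\le A+3A^2.\tag{6}$$

The last inequality is equivalent to $\rho-\rho^2\le A(2-\rho+3\rho^2)$, which follows from $A\ge\rho/2$.

*Properties of $D$.* The series of $D(z)/z$ has nonnegative coefficients, with values $\frac18$ at 0 and $\frac14$ at 1. Thus $D$ is increasing and convex, and $D(z)/z\le(1+z)/8$.

Write $-m''=\sum_jb_jz^j$. The coefficients are positive and satisfy

$$\frac{b_{j+1}}{b_j}=\frac{(j+2)^2-1/4}{(j+1)(j+4)}\ge\frac78,$$

where the inequality reduces to $(j-1)(j-2)\ge0$. Hence $b_1\ge\frac58b_0$, and for $j\ge1$,

$$(j+1)b_{j+1}\ge\tfrac74b_j\ge\tfrac58(b_j+b_{j-1}).$$

It follows that $|m'''|\ge\frac58(1+z)|m''|\ge5|m'||m''|/m$. So $(mm''+2m'^2)'=mm'''+5m'm''\le0$. Since $mm''+2m'^2$ vanishes at zero,

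$$zD'-D-3D^2=-z^2\,\frac{mm''+2m'^2}{m^2}\ge0\qquad(0<z<1).\tag{7}$$

*Local minima.* Suppose that (5) vanishes at a point with $0<\beta u\le1$. There $A(u)=D(\beta u)$. By (6) and (7), the right side of (5) is strictly decreasing just to the left of that point, and hence positive there. So the point is not a local minimum.

On $\beta u>1$, the right side of (5) is strictly convex, so it changes from negative to positive at most once. For every $\beta$, there is therefore at most one local minimum with $t>0$, and it satisfies $\beta g(t)>1$.

*The threshold.* The function $\Lambda_\beta$ is continuous and tends to infinity with $t$. For fixed $t>0$, it strictly decreases with $\beta$. Thus zero is the unique minimizer for $\beta<\beta_c$. For $\beta>\beta_c$, the minimum is below one, so the minimizer is unique and $\alpha_\beta<1$.

The right side of (5) is at least $(1-\beta)u/2$, which gives $\beta_c\ge1$. Near zero it equals $(\frac12-\frac\beta8)u+o(u)$, which gives $\beta_c\le4$.

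Finally, suppose that $\alpha_\beta\to1$ along a sequence. The sequence is bounded, because $q(\alpha_\beta)\le\min\Lambda_\beta\to0$ as $\beta\to\infty$. At a limit point we would obtain a minimizer with $\beta g(t)=1$, which we have excluded. ∎

For $\alpha\in(0,\infty]$ and $a,c\ge0$, define

$$\Psi(\alpha,a,c)=\tfrac52\big(1/\beta-\alpha g(ac/\alpha)\big)_++aq(\alpha)+c^2/2,$$

with $\alpha g(ac/\alpha)=ac$ when $\alpha=\infty$.

**Lemma 8.** *For $\beta\ne\beta_c$, the unique minimizer of $\Psi$ is $(\alpha_\beta,a_\beta,c_\beta)$. The minimum is $\Psi^*=\frac32c_\beta^2<5/(2\beta)$.*

*Proof.* Use $q(\alpha)\le\sqrt\alpha$ and $t=2/3$, for which $g(t)=\frac13+\frac12\ln\frac43$. This gives

$$\beta\Psi^*\le\frac{3t^{2/3}}{2g(t)}<\frac52.$$

For any triple, put $t=ac/\alpha$ and $\iota=\alpha g(ac/\alpha)$. If $\iota=0$, then $\Psi\ge5/(2\beta)>\Psi^*$. Otherwise, the AM–GM inequality gives

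$$aq(\alpha)+\frac{c^2}2\ge Q_t(\iota):=\frac32\Big(\iota\,\frac t{g(t)}\,q\Big(\frac\iota{g(t)}\Big)\Big)^{2/3},$$

with equality exactly when $aq(\alpha)=c^2$. Here $Q_0(\iota)=\frac32\iota^{2/3}$.

Since $q(\alpha)$ increases and $q(\alpha)/\sqrt\alpha$ decreases, $Q_t(\iota)$ strictly increases and $Q_t(\iota)/\iota$ decreases. Also $Q_t(1/\beta)\ge\Psi^*$, with equality only for $t=t_\beta$. So $\iota>1/\beta$ gives $\Psi>\Psi^*$. If $\iota<1/\beta$, then

$$\Psi\ge(1-\beta\iota)\frac5{2\beta}+\beta\iota\Psi^*>\Psi^*.$$

The minimum therefore requires $\iota=1/\beta$, $t=t_\beta$ and $aq(\alpha)=c^2$. These conditions determine the stated triple. ∎

### B.4 Reduction to isotropic Gaussian features

Let $G_{n,r}$ be a standard Gaussian matrix whose numbers of rows and columns are independent Poisson variables with means $n$ and $r$.

**Lemma 9.** *Suppose that $B/\kappa\to\beta$, $\mathbb E\|V\|_*=O(B)$ and $\mathbb E|w_y|^2=O(1)$. There are $\epsilon_B\to0$ and a random triple $(\alpha,a,c)$, taking finitely many values with $1/B\le\alpha<\infty$, such that*

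$$\frac LB\ge\mathbb E\Big(\frac\kappa B-\alpha g\Big(\frac{ac}\alpha\Big)\Big)_+-o(1),\qquad\mathbb E|w_y|^2\ge\mathbb Ec^2,\qquad1+\dim\operatorname{span}\{v_y\}\ge B\,\mathbb E\alpha,\tag{8}$$

*and, for all $s>0$ and $1\le n\le B$,*

$$\mathbb Ef_s(V_n)\ge\mathbb Ef_s\Big(\frac{a\,G_{n,\alpha B}}{\sqrt{\alpha B}}\Big)-B\ln\Big(1+\frac{\epsilon_B}{s^2}\Big).\tag{9}$$

*Proof.* **Step 1: truncation.** By Lemma 4, some $j\le\lceil B/\ln^2B\rceil$ has $\mathbb E\Delta_j=O(\ln^2B)$. Fixing a suitable realization of the earlier rows gives a subspace $U_0$ with

$$\dim U_0\le B/\ln^2B,\qquad\mathbb E\operatorname{dist}(v_y,U_0)=O(\ln^2B).$$

Call a class good if $\operatorname{dist}(v_y,U_0)\le\ln^3B$, $|v_y|\le B^2$ and $|w_y|\le B$. Since $\mathbb E|v_y|\le\mathbb E\|V\|_*$, Markov's inequality shows that only $o(K)$ classes are bad.

Let $u_y$ be the projection of $v_y$ onto $U_0^\perp$ for good classes, and zero otherwise. Then $|u_y|^2\le M:=\ln^6B$. Let $\nu$ be the law of $u_y$. Lemmas 4 and 6 give

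$$\mathbb Ef_s(V_n)\ge F_s(n\nu).\tag{10}$$

**Step 2: partitioning the classes.** Let $\Pi$ be the projection onto the span of a Poisson process of intensity $B\nu$. Then $\operatorname{tr}\mathbb E\Pi\le B$. Let $U_1$ be spanned by the eigenvectors of $\mathbb E\Pi$ with eigenvalue at least $1/B$, so that $\dim U_1\le B^2$. Write $u_y=u_y'+u_y''$ with $u_y'\in U_1$ and $u_y''\perp U_1$. For each $y$, we have $\mathbb E|\Pi u_y''|^2\le M/B$.

Start from the partition into good and bad classes. Apply Lemma 7, with $\epsilon=B^{-1/4}$, to the unit vectors

$$\hat u_y=M^{-1/2}\big(u_y',\ |u_y''|,\ \sqrt{M-|u_y|^2}\big).$$

The logarithm of the number of cells is $O(\sqrt B\ln B)=o(B)$. Let $C(y)$ be the cell containing $y$, and put $\Sigma_C=\mathbb E_Cu_yu_y^\top$.

Fix $n$ and $s$. Thin the Poisson process to intensity $n\nu$, and form its matrix $R$. Then $H=I-s^2R$ satisfies $0\preceq H\preceq\Pi$, so

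$$|u_y^\top Hu_y-u_y'^\top Hu_y'|=|(u_y+u_y')^\top Hu_y''|\le2\sqrt M\,|\Pi u_y''|.$$

Moreover, $|u_y|^2-u_y'^\top Hu_y'=M\hat u_y^\top T\hat u_y$ for a symmetric $T$ of norm at most one that does not depend on $y$. Taking $y$ independent of the process, we obtain

$$s^2\,\mathbb E\big|u_y^\top Ru_y-\operatorname{tr}R\Sigma_{C(y)}\big|\le M(B^{-1/4}+4B^{-1/2})=:\epsilon_B.\tag{11}$$

**Step 3: Gaussian rows.** Apply (4) with intensities $n\nu$ and $nN(0,\Sigma_C)$, and average over cells. Jensen's inequality and (11) give

$$\begin{aligned}\sum_C\frac{|C|}KF_s\big(nN(0,\Sigma_C)\big)-F_s(n\nu)&\le n\,\mathbb E\big[\ln(1+\operatorname{tr}R\Sigma_{C(y)})-\ln(1+u_y^\top Ru_y)\big]\\&\le B\ln(1+\epsilon_B/s^2).\end{aligned}\tag{12}$$

The last step uses $\ln(1+x)-\ln(1+x')\le\ln(1+|x-x'|)$ for $x,x'\ge0$.

**Step 4: choosing the triple.** For a good cell $C$, apply Lemma 5 with a basis of $U_0$ followed by an eigenbasis of $\Sigma_C$ in $U_0^\perp$. The coordinates in $U_0$ contribute at most $g(B^4)\dim U_0=o(B)$, uniformly in $C$. Let $I_C=\sum_kg(B\sigma_k\omega_k)$, summed over the remaining coordinates. For these, the $\sigma_k^2$ are the eigenvalues of $\Sigma_C$. Since the loss is nonnegative,

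$$\mathbb E_C\ell_y\ge(\kappa-I_C)_+-\ln(K/|C|)-o(B).\tag{13}$$

Choose a cell with probability $|C|/K$. If it is bad or has $I_C=0$, use the triple $(1/B,0,0)$. Otherwise, choose $k$ with probability $\theta_k=g(B\sigma_k\omega_k)/I_C$, and set

$$\alpha=\frac1{B\theta_k},\qquad a=\frac{\sigma_k}{\sqrt{\theta_k}},\qquad c=\frac{\omega_k}{\sqrt{\theta_k}}.$$

For such a cell,

$$\alpha g(ac/\alpha)=I_C/B,\qquad\mathbb E[c^2\mid C]\le\mathbb E_C|w_y|^2,\qquad\mathbb E[B\alpha\mid C]\le\operatorname{rank}\Sigma_C.$$

The average of $\ln(K/|C|)$ is at most the logarithm of the number of cells, and the bad cells have total probability $o(1)$. Together with (13), this proves (8).

**Step 5: isotropic columns.** Condition a Poisson process of intensity $nN(0,\Sigma_C)$ on its number of rows. In the eigenbasis of $\Sigma_C$, its columns are independent, with laws $\gamma_k=N(0,\sigma_k^2I)$. Discard the columns with $\theta_k=0$, and apply Lemma 6 to the transpose. The conditional expectation of $f_s$ is at least

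$$F_s\Big(\sum_k\gamma_k\Big)\ge\sum_k\theta_kF_s(\gamma_k/\theta_k).$$

The intensity $\gamma_k/\theta_k$ produces a Poisson number of columns, with mean $\alpha B$ and entry variance $a^2/(\alpha B)$. Cells assigned $a=0$ need only $f_s\ge0$. Combining this with (10) and (12) proves (9). ∎

### B.5 The batch-size threshold

*Proof of Theorem 3.* By Lemma 1, we may work with (3).

**Upper bound.** Fix $\eta>0$. If $\beta<\beta_c$, take orthonormal vectors $e_y$, and set $v_y=a_\beta e_y$ and $w_y=(1+\eta)c_\beta e_y$. Since $a_\beta c_\beta=1/\beta$, we have $L\le K^{-\eta+o(1)}=o(\tau)$. Also $\|V\|_*\le a_\beta B$.

If $\beta>\beta_c$, use the same formulas with independent uniform unit vectors $e_y$ in dimension $r=\lceil\alpha_\beta B\rceil$. The logits are $rt'\langle e_y,e_j\rangle$, where $t'\to(1+\eta)t_\beta$. For $j\ne y$, the inner product has density at most $\sqrt r(1-\rho^2)^{(r-3)/2}$. Averaging over the vectors gives

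$$\mathbb EL\le K\,\mathbb Ee^{-rt'(1-\langle e_1,e_2\rangle)}\le2K\sqrt r\,e^{-(r-3)g(t')}=o(\tau),$$

because $rg(t_\beta)=(1+o(1))\kappa$ and $g$ is strictly increasing.

The batch labels are distinct except with probability at most $B^2/K$, and $\|V\|_*\le a_\beta B$ always. A Gaussian row is a uniform unit vector times an independent length with mean $(1+o(1))\sqrt r$. Jensen's inequality in these lengths and the Marchenko–Pastur law give $\mathbb E\|V\|_*\le(a_\beta q(\alpha_\beta)+o(1))B$.

Letting $\eta\to0$ after $K\to\infty$, we obtain in both cases

$$\min J/(\tau B)\le\Psi^*+o(1).\tag{14}$$

**Lower bound.** By (14), Lemma 9 applies to every minimizer. Define

$$q_B(\alpha)=\frac{\mathbb E\|G_{B,\alpha B}\|_*}{B\sqrt{\alpha B}},\qquad\Psi_B=\tfrac52\big(\kappa/B-\alpha g(ac/\alpha)\big)_++aq_B(\alpha)+c^2/2.$$

Integrate (9), with $n=B$, against $ds/\pi$. The error is $B\sqrt{\epsilon_B}=o(B)$. Since $1/\tau\ge5/2$, equations (3) and (8) give

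$$J/(\tau B)\ge\mathbb E\Psi_B-o(1).\tag{15}$$

Consider any deterministic sequence of triples along which $\Psi_B$ is bounded. For $G=G_{B,r}$, we have $\mathbb E\|G\|_F^2=Br$ and $\mathbb E\operatorname{tr}(GG^\top)^2=Br(B+r+3)$. Hölder's inequality therefore gives

$$q_B(\alpha)\ge\sqrt{\frac\alpha{1+\alpha+3/B}}.$$

If $\alpha\to0$, then $a=O(\alpha^{-1/2})$ and $c=O(1)$. Thus $\alpha g(ac/\alpha)\to0$, and $\liminf\Psi_B\ge5/(2\beta)>\Psi^*$. If $\alpha$ has a limit in $(0,\infty]$, then $a$ and $c$ are bounded. Along any convergent subsequence, the Marchenko–Pastur law shows that $\Psi_B$ tends to the value of $\Psi$ at the limit.

By Lemma 8, it follows that $\inf\Psi_B\ge\Psi^*-o(1)$. Outside any fixed neighborhood of $(\alpha_\beta,a_\beta,c_\beta)$, the infimum eventually exceeds $\Psi^*$ by a positive constant. Combining (14) and (15) proves the formula for $\min J$ and shows that

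$$(\alpha,a,c)\to(\alpha_\beta,a_\beta,c_\beta)\quad\text{in probability}.\tag{16}$$

**The spectrum.** Put

$$\varphi_K(s)=\frac{\mathbb Ef_s(V)}B,\qquad\varphi(s)=\int\ln(1+a_\beta^2x/s^2)\,d\mathrm{MP}_{\alpha_\beta}(x).$$

Equations (9) and (16) give $\liminf\varphi_K(s)\ge\varphi(s)$ for every $s>0$. Equations (8) and (16) give $\liminf\mathbb E|w_y|^2\ge c_\beta^2$. By (14),

$$\limsup\frac1\pi\int_0^\infty\varphi_K\le\Psi^*-\frac{c_\beta^2}2=a_\beta q(\alpha_\beta)=\frac1\pi\int_0^\infty\varphi.$$

Dominated convergence gives $\int(\varphi-\varphi_K)_+\to0$, so $\varphi_K\to\varphi$ in $L^1$. The functions are monotone and $\varphi$ is continuous, so the convergence is also pointwise.

The expected singular value distributions of $V$ have bounded first moments. They are therefore tight, and $\ln(1+x^2/s^2)$ is uniformly integrable under them. Every subsequential limit of the expected eigenvalue distribution of $VV^\top$ thus has logarithmic transform $\varphi$. Differentiating in $s$ gives its Stieltjes transform on the negative axis, which identifies the limit.

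Changing one row of $V$ changes $VV^\top$ by rank at most two, and hence changes its spectral distribution function by at most $2/B$. The bounded differences inequality now gives convergence in probability. Both statements about singular values follow.

**The dimension.** If $\beta<\beta_c$, then $\mathbb E\alpha\to\infty$ by (16), and (8) completes part 1.

Suppose that $\beta>\beta_c$, and abbreviate $\alpha=\alpha_\beta<1$ and $a=a_\beta$. Let $n_0=\lceil\alpha B\rceil$. By (9), (16) and $\int\ln x\,d\mathrm{MP}_1=-1$,

$$\liminf\frac{\mathbb Ef_s(V_{n_0})}B\ge\alpha\big(\ln(a^2/s^2)-1\big).$$

Jensen's inequality on the nonzero part of $\mathrm{MP}_\alpha$ gives $\varphi(s)\le\alpha\ln(1+a^2/(\alpha s^2))$. For every fixed $s\le a$, Lemma 4 therefore yields

$$\limsup\frac1B\sum_{n_0<n\le B}\mathbb E\ln(1+\Delta_n^2/s^2)\le\alpha\ln(1+1/\alpha)+\alpha\le2.$$

Fix $0<\eta<1-\alpha$, and choose $s\le a$ with $\ln(1+\eta^2/s^2)\ge3/\eta^2$. For large $K$, some $n\in(n_0,n_0+\eta B]$ has $\mathbb E\ln(1+\Delta_n^2/s^2)\le3/\eta$. Hence $\mathbb P(\Delta_n>\eta)\le\eta$.

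Fixing a suitable realization of the first $n-1$ rows gives a subspace of dimension at most $(\alpha+\eta)B$. It lies within distance $\eta$ of all but an $\eta$ fraction of the class features. Letting $\eta\to0$ sufficiently slowly completes part 2. ∎
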